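# HOW THIN IS THE NOISE CLUSTER: SHARP CURVATURE BOUNDS FOR THE SCORE JACOBIAN'S SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a signal on a $d$-dimensional manifold of reach $\rho$ in $\mathbb R^D$ is observed in Gaussian noise, the trailing eigenvalues of the score Jacobian gather near $-1/\sigma^2$ and reveal the noise variance. A recent analysis bounds the relative error by $\mathcal O((\sigma/\rho)^2)$. However, its constants grow exponentially in $d$, and it covers typical observations only if $\sigma\sqrt{D-d}\lesssim\rho$. In this work, we determine the worst-case displacement of every trailing eigenvalue up to absolute constants, jointly in $d$ and the index of the eigenvalue. The upper bound holds under a noise condition that does not involve $D$. The worst-case relative error of the smallest-eigenvalue estimator has order $(\sigma/\rho)^2d^2/D$ when $D$ is polynomial in $d$, and order $(\sigma/\rho)^2D^{-1-4/d}$ when $D\ge4^d$. One formula covers these and all intermediate regimes. The upper bound also holds for the median eigenvalue, which is stable under errors in a learned Jacobian.

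## 1 INTRODUCTION

Blind denoising asks for a signal $x\in\mathbb R^D$ given

$$y=x+\sigma Z,\qquad Z\sim\mathcal N(0,I_D)\text{ independent of }x,\tag{1}$$

with $\sigma$ unknown. Tweedie's formula (Efron, 2011) gives the optimal denoiser in terms of $\sigma^2$ and the score $\nabla\log p(y)$. The score can be learned from noisy data, so it is natural to read $\sigma^2$ from it as well.

Anonymous (2026) does so through the eigenvalues of the score Jacobian. Proposition 1 of that paper shows that, for a signal on a manifold of reach $\rho$,

$$\sigma^2\le-1/\lambda_{\min}\le\sigma^2\big(1+\mathcal O((\sigma/\rho)^2)\big).\tag{2}$$

The observation must lie within a fraction of $\rho$ of the manifold. Its typical distance is $\sigma\sqrt{D-d}$, and the authors point out that the condition fails at image resolutions. The bound also treats all $D-d$ trailing eigenvalues alike. It therefore cannot show whether a large ambient dimension helps the estimator.

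We show that it helps, and by how much. Our contributions are:

1. **A decay law for the noise cluster.** We bound each trailing eigenvalue with explicit dependence on its index and on $d$. No proximity condition is needed, and the signal density need only be bounded above (Proposition 1).
2. **Matching lower bounds.** For every $d$ and every index we construct a smooth manifold that attains the bound up to an absolute factor (Proposition 2). This gives the optimal form of (2).
3. **A guarantee for the centre of the spectrum.** The median eigenvalue obeys the same curvature bound as the smallest one. A learning error affects it only through the root-mean-square eigenvalue of that error (Corollary 6).

## 2 BACKGROUND

### 2.1 Related Work

**The Jacobian near a manifold.** Besides (2), the closest results are those of Chen, Li & Yao (2026) and Roheda et al. (2026). The former expand the Hessian inside the reach tube and find normal eigenvalues $-\sigma^{-2}+\mathcal O(1)$. The latter bound the normal sensitivity of the denoiser at order $(\sigma/\rho)^2$, with a constant that depends on the manifold but not on $D$. Both use one bound for all normal directions. Curvature eigenvalues are also studied in local PCA (Little et al., 2017).

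**Bounds free of the ambient dimension.** Azangulov et al. (2024) use suprema of Gaussian processes to localize the posterior independently of $D$, and we borrow that idea. Huang et al. (2024) and Chen, Chewi et al. (2026) control the denoising error by a metric entropy $k$, which here grows like $d\log(\rho/\sigma)$. Combined with Federer's inequality, such estimates bound the $j$-th posterior eigenvalue at order $\sigma^4k^2/(\rho^2(j-d))$. Relative to this consequence, we remove the logarithms at every index, gain a factor $d$ at $j=d+1$, and gain an unbounded factor as $j$ grows. We also show that no further gain is possible.

**Blind noise estimation.** Kadkhodaie et al. (2026) and Shen (2026) study the statistical error of inferring $\sigma$ from one noisy sample. We study a different quantity, the bias of reading $\sigma$ from the score of the noisy distribution.

### 2.2 Score Jacobian and Signal Model

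Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $H_y=\nabla^2\log p(y)$, and let $\nu_1\ge\dots\ge\nu_D\ge0$ be those of $\mathrm{Cov}[x|y]$. The Miyasawa identity $\mathrm{Cov}[x|y]=\sigma^2I+\sigma^4H_y$ gives

$$\lambda_j=-1/\sigma^2+\nu_j/\sigma^4.\tag{3}$$

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\omega_d$ is the volume of the unit $d$-ball. We use two conditions.

- **(A1)** *Signal geometry.* The signal has a bounded density $q$ on a compact $C^2$ submanifold $\mathcal M\subset\mathbb R^D$ without boundary, of dimension $1\le d<D$ and reach at least $\rho$. Put
$$\kappa=\mathrm{vol}(\mathcal M)\sup q,\qquad L=d\log(2d)+\log_+\frac{\mathrm{vol}(\mathcal M)}{\omega_d\rho^d}.$$
- **(A2)** *Noise level.* $\sigma^2L\le c_0\rho^2$, where $c_0$ is a sufficiently small absolute constant.

The uniform law has $\kappa=1$, and in general $\kappa\le q_{\max}/q_{\min}$.

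## 3 NOISE ESTIMATION FROM THE TRAILING EIGENVALUES

The rate is governed by the degree at which polynomials in $d$ variables first span more than $j$ dimensions. For $j\ge1$ define

$$\ell(j)=\min\Big\{n:\binom{d+n}{n}>j\Big\},\qquad\Lambda(j)=\ell(j)+\frac{\ell(j)^2}{d},\qquad\Gamma(j)=\frac{d^2}{j\,\Lambda(j)^2}.\tag{4}$$

**Proposition 1** (Decay of the noise cluster; proof in Appendix B). *Under (A1) and (A2), for every $d<j\le D$,*

$$\mathbb E\,\nu_j\le C\kappa\,\frac{\sigma^4}{\rho^2}\,\Gamma(j).\tag{5}$$

**Proposition 2** (Sharpness; proof in Appendix C). *For every $d$ there is $c_d>0$ with the following property. Whenever $d<j\le D$ and $\sigma\le c_d\rho$, there is a smooth connected $\mathcal M$ satisfying (A1) and (A2), with $L\le Cd\log(2d)$, whose uniform law satisfies*

$$\mathbb P\Big(\nu_j\ge c\,\frac{\sigma^4}{\rho^2}\,\Gamma(j)\Big)\ge\frac12.\tag{6}$$

The constants in (5) and (6) are absolute. The threshold $c_d$ does not depend on $j$ or $D$, so sharpness persists when $\sigma\sqrt D\gg\rho$. The usual estimates for binomial coefficients give Table 1.

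*Table 1: Worst-case size of $\nu_j$ in units of $\sigma^4/\rho^2$.*

| Index | Order of $\Gamma(j)$ |
|---|---|
| $d<j\le(2d)^a$, $a$ fixed | $d^2/j$ |
| $d<j\le4^d$ | $\dfrac{d^2}{j}\Big(\dfrac{\log(2+d/\log j)}{\log j}\Big)^2$ |
| $j\ge4^d$ | $j^{-1-4/d}$ |

Markov's inequality and (3) turn these results into statements about the estimator.

**Corollary 3.** *Assume (A1) and (A2). Let $d<j\le D$ and $0<\delta<1$, and suppose $\epsilon:=C\kappa(\sigma/\rho)^2\Gamma(j)/\delta<1$. With probability at least $1-\delta$,*

$$\sigma^2\le-1/\lambda_i\le\frac{\sigma^2}{1-\epsilon}\qquad\text{for all }i\ge j.$$

*On the manifold of Proposition 2 with $j=D$, the relative error of $-1/\lambda_{\min}$ is at least $c(\sigma/\rho)^2\Gamma(D)$ with probability at least $1/2$. The error is taken to be infinite if $\lambda_{\min}\ge0$.*

The decay in $j$ also holds at each observation covered by (2), if constants may depend on the manifold as they do there.

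**Proposition 4** (Pointwise form; proof in Appendix B.3). *Assume (A1), $q_{\min}>0$ and $\sigma\le\rho$. For every $y$ with $\mathrm{dist}(y,\mathcal M)\le\rho/2$ and every $d<j\le D$,*

$$\nu_j(y)\le C(d,L)\,\frac{q_{\max}}{q_{\min}}\,\frac{\sigma^4}{\rho^2}\,j^{-1-4/d}.$$

**Remark 5** (The volume term in (A2) is needed). Let $\sigma=1\le\rho$. Take the uniform law on the product of a $d$-sphere of radius $\rho$ with $\{2\rho e_1,\dots,2\rho e_N\}$, which has reach $\rho$. The second factor has posterior covariance $4\rho^2(\mathrm{diag}\,w-ww^\top)$, where $w_i\propto e^{2\rho y_i}$ and $y_i$ are the last $N$ coordinates of $y$.

For $N\ge C$, with probability at least $1/2$, more than $N/4+1$ of the $y_i$ are positive and $\sum_ie^{2\rho y_i}\le4Ne^{6\rho^2}$. Interlacing then gives $\nu_{\lfloor N/4\rfloor}\ge\rho^2e^{-6\rho^2}/N$. This violates (5) once $\log N\ge Cd\rho^2$. For fixed $d$, condition (A2) is therefore optimal up to a constant.

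## 4 THE LEARNED JACOBIAN

Anonymous (2026) observes that training errors push the smallest eigenvalue below $-1/\sigma^2$, and for that reason reads the centre of the cluster. Our bounds give the centre the same curvature guarantee as the extremum. Write the symmetric part of a learned Jacobian as $H_y+E$, and let $\hat\lambda$ be its eigenvalue of index $\lfloor D/2\rfloor+1$. Computing $\hat\lambda$ does not require knowing $d$.

**Corollary 6.** *Under (A1) and (A2), if $D>4d$, then for any error $E$,*

$$\mathbb E\,|1+\sigma^2\hat\lambda|\le C\kappa\Big(\frac\sigma\rho\Big)^2\Gamma(D)+\frac{2\sigma^2\,\mathbb E\|E\|_F}{\sqrt D}.$$

*Proof.* Let $a=\lceil D/4\rceil>d$. Weyl's inequality gives $\hat\lambda\le\lambda_a+\|E\|_F/\sqrt a$. Since $H_y\succeq-I/\sigma^2$, also $\hat\lambda\ge-1/\sigma^2-\|E\|_F/\sqrt{D/2}$. Apply (3) and (5), noting that $\Gamma(a)\le C\Gamma(D)$ by (7) below. □

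## 5 CONCLUSION

We determined how far curvature can move each noise eigenvalue of the score Jacobian, up to absolute constants. The bias of spectral noise estimation decreases with the ambient dimension, even when observations lie far outside the reach tube. The rates are worst-case, and the extremal manifold may depend on $\sigma$. The constants are not optimized, so we make no numerical claim about images. Two questions remain open: whether $d\log(2d)$ in (A2) can be replaced by $d$, and whether Corollary 6 extends to the mode of the unsymmetrized spectrum.

## A GEOMETRY AND POSTERIOR CONCENTRATION

By scaling we take $\sigma=1$ in all proofs. Derivatives of vector-valued maps carry the operator norm. We write $\nu_i(S)$ for the $i$-th largest eigenvalue of $S$, and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$.

### A.1 Preliminaries

**The rate function.** For $n\ge1$ we have $\binom{d+3n}{d}/\binom{d+n}{d}\ge(1+3n)/(1+n)\ge2$. Also $(1+(\ell(j)-1)/d)^d\le\binom{d+\ell(j)-1}{d}\le j$, so $\ell(j)\le dj^{1/d}$. Hence

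$$\Lambda(d)\le2,\qquad\Lambda(2j)\le9\Lambda(j),\qquad1\le\Lambda(j)\le2dj^{2/d}.\tag{7}$$

**Gaussian tools.** We use the Sudakov–Fernique, Dudley, Bernstein and Gaussian concentration inequalities in their standard forms (Vershynin, 2018). The first implies that if $h$ is $\eta$-Lipschitz on a $d$-dimensional ball of radius $r$ and vanishes somewhere on it, then

$$\mathbb E\sup_v|\langle Z,h(v)\rangle|\le2\eta r\sqrt d.\tag{8}$$

**Reach.** Let $P_a$ be the projection onto the tangent space $T_a$. We need three facts.

*(i) Federer's criterion.* The reach is at least $\rho$ if and only if $\mathrm{dist}(b-a,T_a)\le|b-a|^2/(2\rho)$ for all $a,b\in\mathcal M$ (Federer, 1959, Theorem 4.18). In particular, the second fundamental form has norm at most $1/\rho$.

*(ii) Graph charts.* For $x\in\mathcal M$ there is a $C^2$ map $\psi:\{v\in T_x:|v|\le\rho/10\}\to T_x^\perp$ whose graph $\{x+v+\psi(v)\}$ lies in $\mathcal M$ and contains $\mathcal M\cap B(x,\rho/10)$. It satisfies $\psi(0)=0$, $\nabla\psi(0)=0$, $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|\le3/\rho$.

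To check these constants, recall that points with $|a-b|\le\rho/2$ have geodesic distance at most $2|a-b|$ (Boissonnat et al., 2019). Thus $\|P_a-P_x\|\le1/4$ on $\mathcal M\cap B(x,\rho/8)$. For $a,b$ in this set, (i) gives $|(I-P_x)(a-b)|\le\frac38|a-b|$. So $a\mapsto P_x(a-x)$ is an injective local diffeomorphism there. By (i), points with $|a-x|=\rho/8$ project outside the ball of radius $\rho/10$, so the image contains that ball. The angle bound gives $\|\nabla\psi\|\le1$. Finally, for unit $u$, the vector $\nabla^2\psi[u,u]\in T_x^\perp$ has normal component at most $2/\rho$ at the corresponding point of $\mathcal M$, and tangential component at most a quarter of its length.

*(iii) Volumes.* By (ii), $\omega_d(r/2)^d\le\mathrm{vol}(\mathcal M\cap B(x,r))\le\omega_d(2r)^d$ for $r\le\rho/10$.

**Reduction to the uniform law.** With $\phi$ the noise density,

$$p(y)\,\mathrm{Var}[u^\top x|y]=\min_b\int(u^\top a-b)^2\phi(y-a)\,q(a)\,d\mathrm{vol}(a).$$

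The right side increases with $q$. By Courant–Fischer,

$$p(y)\nu_j(y)\le\kappa\,p^{\rm unif}(y)\,\nu_j^{\rm unif}(y).\tag{9}$$

Integrating over $y$ reduces Proposition 1 to the uniform law, which we assume from now on.

### A.2 Concentration and covering

Given $(x,y)$, draw $x'$ from the posterior $\pi_y$, and put $s=|x'-x|$.

**Lemma 7** (Posterior concentration). *Under (A1) and (A2), $\mathbb Ee^{s^2/32}\le e^{Cd}$.*

*Proof.* The posterior density is proportional to $W(a)=\exp(\langle Z,a-x\rangle-|a-x|^2/2)$. By (iii), the set $\mathcal M\cap B(x,\sqrt d)$ has volume at least $\omega_d(\sqrt d/2)^d\ge1$. Jensen's inequality on this set gives $\int W\ge\exp(\langle Z,b\rangle-d/2)$, where $|b|\le\sqrt d$ and $b$ depends only on $x$.

Given $y$, the points $x,x'$ are exchangeable. At the cost of a factor 2 we may therefore restrict to $|y-x'|\ge|y-x|$. There $W(x')\le1$, so $W(x')\le W(x')^{1/2}$. For $r=|a-x|$,

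$$\mathbb E_Z\big[W(a)^{1/2}e^{-\langle Z,b\rangle+d/2}\big]\le\exp\Big(\frac{(r/2+\sqrt d)^2}2-\frac{r^2}4+\frac d2\Big)\le e^{2d-r^2/16}.$$

Hence $\mathbb Ee^{s^2/32}\le2e^{2d}\sup_x\int e^{-|a-x|^2/32}d\mathrm{vol}(a)$. The chart contributes at most $C^d$ to this integral. The rest contributes at most $e^L\omega_d\rho^de^{-\rho^2/3200}\le C^d$, by (A2) and the inequality $\omega_d\rho^de^{-t\rho^2}\le(\pi/t)^{d/2}$. □

Fix $R=C_0\sqrt d$, with $C_0\ge10$ an absolute constant so large that

$$\mathbb P(s>R)\le e^{-d}/100,\qquad\gamma(|v|>R/2)\le e^{-d}/1000.\tag{10}$$

Later constants may depend on $C_0$, and we decrease $c_0$ as needed.

The next lemma supports piecewise-linear approximation in the manner of Birman & Solomyak (1967).

**Lemma 8** (Weighted covering). *Under (A1), for every $x\in\mathcal M$ and $n\ge1$ there is a set $\mathcal S\subset\mathcal M$ of at most $n$ points such that, for all $a\in\mathcal M$ and $r=|a-x|$,*

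$$\mathrm{dist}(a,\mathcal S\cup\{x\})\le Cn^{-1/d}F(r),\qquad F(r)=\begin{cases}(1+r)^2,&1+r\le\rho/40,\\(1+r)^2e^{L/d},&\text{otherwise.}\end{cases}$$

*If (A2) also holds, then $\mathbb EF(s)^8\le Cd^8$.*

*Proof.* Let $0<h\le t$. Take a maximal $h$-separated subset of $\mathcal M\cap B(x,t)$, and apply (iii) to the disjoint balls of radius $\min(h/2,\rho/10)$ around its points. If $t\le\rho/20$, comparison with $\mathcal M\cap B(x,2t)$ bounds its size by $(Ct/h)^d$. Otherwise, comparison with $\mathcal M$ bounds its size by $e^L(Ct/h)^d$.

For each $i\ge0$, use $\lfloor n2^{-i-1}\rfloor$ points to cover $\mathcal M\cap B(x,2^i)$. Given $a$, take the least $i$ with $r<2^i$, so $2^i\le2(1+r)$. If level $i$ receives any points, it receives at least $n2^{-i-2}$. The distance is then at most $C4^in^{-1/d}$, multiplied by $e^{L/d}$ if $2^i>\rho/20$. If it receives none, then $n<2^{i+1}$ and $|a-x|\le2\cdot4^in^{-1/d}$.

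For the last claim, Lemma 7 gives $\mathbb E(1+s)^{16}\le Cd^8$. On $\{1+s>\rho/40\}$, (A2) gives $F(s)^8\le Ce^{s^2/32-c\rho^2}$, whose expectation is at most $C$. □

## B THE UPPER BOUND

Covering alone loses a factor of up to $d^2$. We use it only on an exponentially unlikely part of the posterior, and compare the rest with a positively curved weighted manifold.

### B.1 A model for the posterior

We use the following known result. Let $(\Omega,g)$ be a smooth compact connected Riemannian manifold with convex boundary, and let $U$ be smooth with $\mathrm{Ric}+\mathrm{Hess}\,U\ge Kg$, $K>0$. Let $P_t$ be the Neumann semigroup of $\mathcal L=\Delta_g-\langle\nabla_gU,\nabla_g\,\cdot\,\rangle$. Then the spectral gap is at least $K$, and

$$(P_th(v))^2\le P_t(h^2)(v')\,\exp\frac{K\,d_g(v,v')^2}{e^{2Kt}-1}\tag{11}$$

(Bakry & Émery, 1985; Wang, 1997; Wang, 2014, Chapter 3). Bounding heat traces by (11) is Wang's method. Comparison of such spectra with the Gaussian one is studied by Milman (2018).

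**Lemma 9** (Model covariance). *There is an absolute $\varepsilon>0$ with the following property. Let $\Omega=\{|v|\le3R\}\subset\mathbb R^d$ and $|z|\le R/2$. Let $\varphi:\Omega\to\mathbb R^m$ and $w:\Omega\to\mathbb R$ be $C^2$ and vanish near $\partial\Omega$. Suppose $\|\nabla^2\varphi\|\le\beta$, $d\beta^2\le\varepsilon$ and $\|\nabla^2w\|\le\varepsilon$. Let $\tilde\pi$ be the probability measure on $\Omega$ with density proportional to*

$$e^{-|v-z|^2/2-w(v)}\det(I+\nabla\varphi^\top\nabla\varphi)^{1/2}.$$

*Then $\tilde\pi(|v|\le R)\ge1/2$, and for every $k\ge1$,*

$$\nu_1(\mathrm{Cov}_{\tilde\pi}\varphi)\le C\beta^2d,\qquad\sum_{i\ge k}\nu_i(\mathrm{Cov}_{\tilde\pi}\varphi)\le\frac{C\beta^2d^2}{\Lambda(k)^2}.\tag{12}$$

*Proof.* Mollification preserves the hypotheses and converges in $C^1$, so we may assume that $\varphi$ and $w$ are smooth.

*The density.* Integrating from the boundary gives $\|\nabla\varphi\|\le3R\beta$, $|\nabla w|\le3R\varepsilon$ and $|w|\le9R^2\varepsilon$. For small $\varepsilon$, the factor multiplying the Gaussian therefore lies in $[e^{-d/2},e^{d/2}]$. With (10), this gives $\tilde\pi(|v|>R)\le1/2$. It also shows that the density varies by a factor at most $e^{Cd}$ over $\Omega$.

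*Curvature.* Put $g=I+\nabla\varphi^\top\nabla\varphi$, so $I\preceq g\preceq2I$, and put $U=|v-z|^2/2+w$. Then $\tilde\pi\propto e^{-U}\mathrm{vol}_g$. The boundary is convex because $g$ is Euclidean near it.

The graph of $\varphi$ has second fundamental form of norm at most $\beta$, so the Gauss equation gives $\mathrm{Ric}\ge-2d\beta^2g$. For any function $h$,

$$\mathrm{Hess}_gh[u,u]=\nabla^2h[u,u]-\nabla h^\top g^{-1}\nabla\varphi^\top\nabla^2\varphi[u,u].\tag{13}$$

Since $|\nabla U|\le CR$, we get $\mathrm{Hess}_gU\succeq(1-\varepsilon-CR^2\beta^2)I$. Also $g\preceq(1+C\varepsilon)I$. Thus (11) holds with $K=1/2$, and the spectral gap gives the first bound in (12).

*The heat trace.* Let $0=\alpha_0<\alpha_1\le\cdots$ be the Neumann eigenvalues of $-\mathcal L$, with eigenfunctions $h_i$ orthonormal in $L^2(\tilde\pi)$. Put $b=1/(e^t-1)$. Since $d_g(v,v')^2\le2|v-v'|^2$, integrating (11) over $v'$ gives

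$$(P_th(v))^2\,I(v)\le\|h\|^2_{L^2(\tilde\pi)},\qquad I(v)=\int e^{-b|v-v'|^2}\tilde\pi(dv').$$

Taking the supremum over $h$ yields $\sum_ie^{-2t\alpha_i}h_i(v)^2\le1/I(v)$.

For $b\le1$, use $I(v)\ge e^{-36R^2b}$. For $b>1$, restrict the integral to $v+b^{-1/2}(\Omega-v)\subset\Omega$, which gives $I(v)\ge e^{-Cd}b^{-d/2}$. In both cases $1/I(v)\le(1+Ab)^{d/2}$ for an absolute $A\ge1$. Integrating over $v$,

$$(k+1)e^{-2t\alpha_k}\le(1+Ab)^{d/2}.\tag{14}$$

*Counting eigenvalues.* We claim that $\alpha_k\ge c\Lambda(k)$. Put $n=\ell(k)-1$. If $n=0$, the claim follows from the spectral gap. Otherwise

$$k\ge\binom{d+n}{n}\ge\max\{(1+d/n)^n,(1+n/d)^d\}.$$

If $n\le d$, choose $b=n/(2Ad)$. Then (14) gives

$$2t\alpha_k\ge n\log(1+d/n)-n/4\ge\tfrac n2\log(1+d/n).$$

Since $t=\log(1+2Ad/n)\le2A\log(1+d/n)$, we obtain $\alpha_k\ge n/(8A)$.

If $n>d$, choose $b=n^2/(4Ad^2)$. Because $(1+r)^2\ge2(1+r^2/4)$ for $r\ge1$, (14) gives $2t\alpha_k\ge\frac d2\log2$. Since $t\le1/b$, we obtain $\alpha_k\ge cn^2/d$. This proves the claim.

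*Approximating $\varphi$.* By (13), $|\Delta_g\varphi|\le Cd\beta$. The drift term of $\mathcal L\varphi$ has norm at most $\|\nabla\varphi\||\nabla U|\le CR^2\beta$. So $|\mathcal L\varphi|\le Cd\beta$. The map $\varphi$ vanishes near the boundary and hence lies in the Neumann domain. Its projection $\Pi\varphi$ onto $h_0,\dots,h_{k-1}$ satisfies

$$\int|\varphi-\Pi\varphi|^2d\tilde\pi\le Cd^2\beta^2/\alpha_k^2.$$

The values of $\Pi\varphi$ lie in an affine space of dimension at most $k-1$. This gives the second bound in (12). □

### B.2 Proof of Proposition 1

*Smoothing the chart.* Condition on $x$, identify $T_x$ with $\mathbb R^d$, and put $z=P_xZ$. Let $\varphi=\chi\psi$, where $\chi$ is a radial cutoff equal to 1 on $|v|\le R$ and 0 on $|v|\ge2R$, with $\|\nabla^i\chi\|\le CR^{-i}$ for $i\le2$. By (A2), this lies within the chart. By (ii), $\|\nabla^2\varphi\|\le\beta:=C/\rho$.

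Let $\varphi_*$ be the average of $\varphi$ over balls of radius $d^{-1/2}$. The uniform laws on two such balls, centred at $v$ and $v'$, differ in $L^1$ by at most $2d^{3/2}|v-v'|$. Therefore

$$\|\nabla(\varphi-\varphi_*)\|\le\beta/\sqrt d,\qquad\|\nabla^2\varphi_*\|\le\beta,\qquad\mathrm{Lip}(\nabla^2\varphi_*)\le2\beta d^{3/2}.$$

*The good event.* Let $\mathcal E$ be the event

$$|z|\le R/2,\qquad\sup_\Omega|\langle Z,\varphi-\varphi_*\rangle|\le1,\qquad\sup_\Omega\|\nabla^2\langle Z,\varphi_*\rangle\|\le\varepsilon/2.$$

By (8), the first supremum has mean at most $6\beta R$. The second is the supremum of $|\langle Z,\nabla^2\varphi_*(v)[u,u]\rangle|$ over $v\in\Omega$ and unit $u$. At scale $\beta r$, with $r\le1$, this process has covering number at most $(Cd^2/r)^{2d}$. Dudley's inequality bounds the mean by $C\beta\sqrt{d\log(2d)}$.

Both processes have pointwise standard deviation at most $C\beta$. Gaussian concentration, (A2) and (10) now give $\mathbb P(\mathcal E^c)\le3e^{-d}$.

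*Comparison with the model.* On $\mathcal E$, let $\mathcal G$ be the graph of $\psi$ over $|v|\le R$. Lemma 9 applies with $w=|\varphi|^2/2-\langle Z,\varphi_*\rangle$. In the chart, the posterior density on $\mathcal G$ is proportional to

$$\exp\big(-|v-z|^2/2-|\psi|^2/2+\langle Z,\psi\rangle\big)\det(I+\nabla\psi^\top\nabla\psi)^{1/2}.$$

This is within a factor $e$ of the unnormalized model density. Hence, on $\mathcal G$,

$$\pi_y\le\pi_y(\,\cdot\,|\,\mathcal G)\le2e^2\tilde\pi.\tag{15}$$

Put $\bar\varphi=\int\varphi\,d\tilde\pi$, so $|\bar\varphi|\le Cd/\rho$. On $\mathcal E^c$, put $\mathcal G=\varnothing$ and $\bar\varphi=0$. By (10),

$$\mathbb P(x'\notin\mathcal G)\le4e^{-d}.\tag{16}$$

*Splitting the covariance.* Let $N=I-P_x$ and $\xi(a)=N(a-x)-\bar\varphi$. Define

$$S_{\rm in}=\int_{\mathcal G}\xi\xi^\top d\pi_y,\qquad S_{\rm out}=\int_{\mathcal M\setminus\mathcal G}\xi\xi^\top d\pi_y.$$

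Then $N\,\mathrm{Cov}[x|y]\,N\preceq S_{\rm in}+S_{\rm out}$. Interlacing and Weyl's inequality give

$$\nu_{d+2i-1}\le\nu_i(S_{\rm in})+\nu_i(S_{\rm out}).\tag{17}$$

On $\mathcal E$, (15) gives $S_{\rm in}\preceq2e^2\mathrm{Cov}_{\tilde\pi}\varphi$. On $\mathcal E^c$, $S_{\rm in}=0$.

*Indices $j\le100d$.* By (12), $\nu_1(S_{\rm in})\le Cd/\rho^2$. By (i), $|\xi(x')|\le C(s^2+d)/\rho$. Cauchy–Schwarz, Lemma 7 and (16) then give $\mathbb E\,\mathrm{tr}S_{\rm out}\le Cd^2e^{-d/2}/\rho^2$. Thus $\mathbb E\nu_j\le\mathbb E\nu_{d+1}\le Cd/\rho^2$. This is (5), since (7) gives $\Gamma(j)\ge cd$ in this range.

*Indices $j>100d$.* Take $i=\lceil j/4\rceil$, so that $d+2i-1\le j$. Apply (12) with $k=\lceil j/8\rceil$. There are at least $j/8$ indices from $k$ to $i$, so (7) gives

$$\nu_i(S_{\rm in})\le C\Gamma(j)/\rho^2.$$

Next apply Lemma 8 with $n=\lfloor j/(20d)\rfloor$. Let $V$ be the span of $\bar\varphi$ and of all $N(b-x)$ and $NT_b$ with $b\in\mathcal S$. Then $\dim V\le1+n(d+1)\le j/8$. By (i), $\mathrm{dist}(\xi(a),V)\le|a-b|^2/(2\rho)$ for every $b\in\mathcal S\cup\{x\}$. Therefore

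$$\nu_i(S_{\rm out})\le\frac8j\int_{\mathcal M\setminus\mathcal G}\mathrm{dist}(\xi,V)^2d\pi_y\le\frac{Cn^{-4/d}}{j\rho^2}\int_{\mathcal M\setminus\mathcal G}F(|a-x|)^4\pi_y(da).$$

Here $n^{-4/d}\le(40d/j)^{4/d}\le Cj^{-4/d}$. By Cauchy–Schwarz, Lemma 8 and (16),

$$\mathbb E\nu_i(S_{\rm out})\le Cd^4e^{-d/2}\,j^{-1-4/d}/\rho^2\le C\Gamma(j)/\rho^2.$$

The last step uses (7) and the boundedness of $d^4e^{-d/2}$. Substituting into (17) proves (5). □

### B.3 Proof of Proposition 4

By (9), $\nu_j(y)\le(q_{\max}/q_{\min})\nu_j^{\rm unif}(y)$, so take the uniform law. Let $x$ now be the point of $\mathcal M$ nearest to $y$, and write $r=|a-x|$. Since $y-x\perp T_x$, fact (i) gives

$$r^2/2\le|y-a|^2-|y-x|^2\le3r^2/2.$$

As $\rho\ge1$, (iii) bounds $\int e^{-3r^2/4}d\mathrm{vol}$ below by a positive constant depending on $d$. Splitting at $r=\rho/10$ gives $\int(1+r)^8e^{-r^2/4}d\mathrm{vol}\le C(d,L)$. Hence $\int F(r)^4d\pi_y\le C(d,L)$.

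Use (17) with $\mathcal G=\varnothing$ and $\bar\varphi=0$. For $j>100d$, the deterministic bound on $\nu_i(S_{\rm out})$ above proves the claim. For $j\le100d$, use $\nu_j\le\mathrm{tr}S_{\rm out}\le C(d,L)/\rho^2$. □

## C THE LOWER BOUND

It suffices to treat $D=j$, since appending zero coordinates to the signal does not change the posterior. Fix $d$. In this appendix, $o(1)$ refers to $\rho\to\infty$ and is uniform in $j$. All our manifolds have $L\le Cd\log(2d)$, so (A2) holds for large $\rho$.

### C.1 From local shape to posterior covariance

Let $\gamma'$ be the restriction of $\gamma$ to $|v|\le R/2$, without renormalization. Polynomials $h$ of degree at most two satisfy the Gaussian hypercontractive inequality $\|h\|_4\le3\|h\|_2$. With Cauchy–Schwarz and (10), this gives

$$\|h\|_{L^2(\gamma')}^2\ge\tfrac12\|h\|_{L^2(\gamma)}^2.\tag{18}$$

For a vector-valued map $f$, define

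$$\Theta(f,z)=\min_{|u|=1}\ \min_{h\text{ affine}}\int\big(u^\top f(z+v)-h(v)\big)^2\gamma'(dv),$$

where $u$ ranges over the target space of $f$.

**Lemma 10** (Local lower bound). *Assume (A1) and (A2), and let $\mathcal M'\subset\mathcal M$. Suppose that for each $x\in\mathcal M'$ there are a $d$-plane $T$ and a smooth map $\psi:\{v\in T:|v|\le R\}\to T^\perp$ with $\psi(0)=0$ and $\|\nabla\psi\|\le\eta$. Suppose its graph through $x$ lies in $\mathcal M$ and contains $\mathcal M\cap B(x,R)$. Put $z=P_TZ$. If $\eta$ is small enough in terms of $d$, then outside an event of probability at most $1/20$,*

$$x\in\mathcal M'\quad\Longrightarrow\quad|z|\le R/2\ \text{ and }\ \nu_D\ge c\min\{1,\Theta(\psi,z)\}.$$

*Proof.* Apply (8), (10) and Markov's inequality. Outside an event of probability $1/20$, we have $|z|\le R/2$ and $\sup|\langle Z,\psi\rangle|\le1/2$, and the graph has posterior mass at least $1/2$.

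For small $\eta$, the posterior density in the chart is then proportional to that of $\mathcal N(z,I)$ times a factor in $[1/2,2]$. It is therefore at least $1/8$ of that Gaussian density. For a unit vector $a+u$ with $a\in T$ and $u\in T^\perp$,

$$\mathrm{Var}_{\pi_y}[(a+u)^\top x']\ge\tfrac18\min_b\|a^\top v+u^\top\psi(z+v)-b\|_{L^2(\gamma')}^2.$$

If $|u|\ge1/2$, the right side is at least $\Theta/32$. Otherwise, (18) gives $\|a^\top v-b\|_{L^2(\gamma')}\ge1/2$, while $|u^\top\psi|\le\eta R\le1/4$. The right side is then at least $1/128$. □

We use two constructions, separated at $j=c_1d^2$ for a small absolute $c_1$. Both are Gaussian embeddings, a type of construction whose reach was studied by Adler et al. (2018). The second uses the Fourier features of Rahimi & Recht (2007).

### C.2 Proof of Proposition 2 for $j\le c_1d^2$

*Quadratic forms.* Let $m=j-d-1$. Draw independent standard Gaussian elements $G_1,\dots,G_m$ of the space of traceless symmetric $(d+1)\times(d+1)$ matrices, which has dimension at least $d^2/2$. Write $G_u=\sum u_iG_i$.

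For small $c_1$, with positive probability, every unit $u$ satisfies $\|G_u\|_F\ge d/2$ and $\|G_u\|\le C\sqrt j$. The first is the smallest singular value bound for a tall Gaussian matrix. The second follows from nets on the unit spheres of $\mathbb R^m$ and $\mathbb R^{d+1}$. Rescaling gives traceless $Q_i$ with

$$\|Q_u\|\le|u|/4,\qquad\|Q_u\|_F^2\ge c|u|^2d^2/j.$$

For $m=0$ these conditions are empty.

*The manifold.* Let $\mathcal M_1$ be the image of the unit sphere $S^d$ under $\Phi(\theta)=(\theta,\theta^\top Q_1\theta,\dots,\theta^\top Q_m\theta)$. On the sphere, the singular values of $\nabla\Phi$ lie in $[1,\sqrt5/2]$. Taylor's formula gives

$$\mathrm{dist}\big(\Phi(\theta')-\Phi(\theta),T_{\Phi(\theta)}\big)\le\frac{\sqrt5+1}4|\theta'-\theta|^2\le|\Phi(\theta')-\Phi(\theta)|^2.$$

By (i), $\mathcal M=2\rho\mathcal M_1$ has reach at least $\rho$. Its volume is at most $\omega_d(C\rho)^d$.

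*Every normal direction is curved.* Let $u=(u_0,u_1)$ be a unit normal at $\Phi(\theta)$. Then $u_0+2Q_{u_1}\theta=\zeta\theta$ for a scalar $\zeta$. The second fundamental form $\mathrm{II}_u$ of $\mathcal M_1$ pulls back to $B=2Q_{u_1}|_{\theta^\perp}-\zeta I$.

If $|u_1|\le1/2$, then $|\zeta|\ge\sqrt3/2-1/4$. Every eigenvalue of $B$ then has modulus at least $1/3$, so $\|B\|_F^2\ge d/9$.

If $|u_1|>1/2$, the traceless part of $Q_{u_1}|_{\theta^\perp}$ has squared Frobenius norm at least

$$\|Q_{u_1}\|_F^2-2|Q_{u_1}\theta|^2-(\theta^\top Q_{u_1}\theta)^2/d\ge cd^2/j-3/16.$$

For small $c_1$, the first term on the right absorbs the second. In both cases $\|\mathrm{II}_u\|_F^2\ge cd^2/j$.

*Conclusion.* On $|v|\le R$, the tangent charts of $\mathcal M$ satisfy $\psi(v)=\mathrm{II}(v,v)/(4\rho)+o(1/\rho)$ and $\|\nabla\psi\|=o(1)$. This is uniform because only finitely many compact smooth manifolds $\mathcal M_1$ occur for a given $d$. Now (18) and the identity $\mathrm{Var}_\gamma(v^\top Av)=2\|A\|_F^2$ for symmetric $A$ give

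$$\Theta(\psi,z)\ge cd^2/(j\rho^2)\ge c\Gamma(j)/\rho^2.$$

Lemma 10 with $\mathcal M'=\mathcal M$ proves (6). □

### C.3 Proof of Proposition 2 for $j>c_1d^2$

Let $m=j-d$ and $k=Kj$, with $K$ a large absolute integer. Put $a=2\ell(k)/d$ and $t^2=a(1+a)$. By (7),

$$2/d\le t^2\le C\Lambda(j)/d\le Cj^{2/d}.\tag{19}$$

For a positive trace-class operator, let $\tau_k$ be the sum of its eigenvalues after the first $k$.

*A kernel with a large tail.* Put $r=a/(1+a)$. The kernel $e^{-t^2|v-v'|^2/2}$ on $L^2(\gamma)$ has eigenvalues $(1-r)^dr^{i_1+\dots+i_d}$, indexed by nonnegative integers $i_1,\dots,i_d$ (Rasmussen & Williams, 2006, Section 4.3.1).

These eigenvalues form a probability distribution. Under it, the degree $i_1+\dots+i_d$ has mean $2\ell(k)$ and variance $da(1+a)$, which is at most $3/2$ times the squared mean. The first $k$ eigenvalues have degree at most $\ell(k)$. The Paley–Zygmund inequality therefore gives $\tau_k\ge1/10$.

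*Making it periodic.* Let $\omega\sim\mathcal N(0,t^2I_d)$, and let $\tilde\omega$ be its rounding to $(100d)^{-1}\mathbb Z^d$. Then $|\tilde\omega-\omega|\le1/(200\sqrt d)$.

For a kernel $\langle\Psi(v),\Psi(v')\rangle$, the number $\sqrt{\tau_k}$ is the least $L^2$ distance of $\Psi$ from a $k$-dimensional subspace. Apply this to the unit vectors $\Psi(v)=e^{\mathrm i\omega^\top v}$, viewing $L^2(\omega;\mathbb C)$ as a real Hilbert space. Replacing $\gamma$ by $\gamma'$ lowers $\tau_k$ by at most $1/1000$. Replacing $\omega$ by $\tilde\omega$ changes $\sqrt{\tau_k}$ by at most $1/200$. So the kernel $\mathbb E\cos(\tilde\omega^\top(v-v'))$ has $\tau_k\ge1/20$ on $L^2(\gamma')$.

Let $G:\mathbb R^d\to\mathbb R^m$ have independent centred Gaussian coordinates with this covariance. It is a smooth stationary random Fourier series, with period $200\pi d$ in each variable.

*Every direction varies.* Fix $z$, and project each coordinate of $G(z+\cdot)$ off the affine functions in $L^2(\gamma')$. Let $b_1\ge b_2\ge\cdots$ be the covariance eigenvalues of a projected coordinate. With $k'=k-d-1$, interlacing gives $\sum_{i>k'}b_i\ge1/20$.

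Put $b_i'=\min\{b_i,1/(20k')\}$ and $S=\sum_ib_i'$. Then $S\ge1/20$, because either the first $k'$ terms all reach the cap or no later term is truncated. By the Karhunen–Loève expansion, with independent $\xi_i\sim\mathcal N(0,I_m)$,

$$\Theta(G,z)\ge\min_{|u|=1}\sum_ib_i'(\xi_i^\top u)^2.$$

We have $\max_ib_i'\le S/k'$ and $\sum_ib_i'^2\le S^2/k'$. Bernstein's inequality and a net on the unit sphere show that, with probability at least $0.99$,

$$\Big\|\sum_ib_i'(\xi_i\xi_i^\top-I)\Big\|\le CS\big(\sqrt{m/k'}+m/k'\big).$$

This constant does not depend on $K$, and we fix $K$ so that the right side is at most $S/2$. Thus

$$\mathbb P\big(\Theta(G,z)\ge1/40\big)\ge0.99\qquad\text{for each }z.\tag{20}$$

*The curvature is bounded.* Consider the Gaussian process $u^\top\nabla^2G(v)[w,w]$, where $u,w$ are unit vectors and $v$ lies in a period cell. Since $|\tilde\omega-\omega|\le t$, every unit projection of $\tilde\omega$ has $L^6$ norm at most $Ct$. The process therefore has standard deviation at most $Ct^2$. In $L^2$ it is $Ct^2$-Lipschitz in $u$ and $w$, and $Ct^3$-Lipschitz in $v$. By Dudley's inequality, (19) and $j>c_1d^2$,

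$$\mathbb E\sup_v\|\nabla^2G(v)\|\le Ct^2\sqrt{m+d\log(2+td^{3/2})}\le C_1t^2\sqrt j.$$

Put $f=G/(32C_1\rho t^2\sqrt j)$. With probability at least $1/2$,

$$\|\nabla^2f\|\le1/(16\rho),\qquad\|\nabla f\|\le Cd^{3/2}/\rho=o(1).\tag{21}$$

The second bound follows from the first, because $\nabla f$ has mean zero over a period cell.

*The manifold.* In $\mathbb R^d\times\mathbb R$, take the two discs $\{|v|\le K'd\rho\}\times\{\pm C_2\rho\}$. Join them by a rotationally symmetric rim, whose profile is a fixed smooth convex curve scaled by $\rho$. For large absolute $C_2$ and $K'$, this gives a smooth convex hypersurface $\mathcal M_0$ with principal curvatures at most $1/(16\rho)$. By Blaschke's rolling theorem, its reach is at least $16\rho$. The ratio of rim volume to disc volume is at most $(C/K')e^{C/K'}$. Choose $K'$ so that the discs carry at least $95\%$ of the volume.

View $\mathcal M_0$ in $\mathbb R^d\times\mathbb R^m$. Let $\mathcal M$ be its image under the shear $\Phi(v,w)=(v,w+f(v))$. Under (21), for large $\rho$ and all $b,b'\in\mathcal M_0$,

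$$\mathrm{dist}\big(\Phi(b')-\Phi(b),T_{\Phi(b)}\big)\le\Big(\frac32\cdot\frac1{32\rho}+\frac1{32\rho}\Big)|b'-b|^2\le\frac{|\Phi(b')-\Phi(b)|^2}{2\rho}.$$

By (i), $\mathcal M$ has reach at least $\rho$. The shear changes volume elements by a factor $1+o(1)$, so $L\le Cd\log(2d)$.

*Conclusion.* Let $\mathcal M'$ be the image of the two discs with their radii reduced by $R$. It has probability at least $0.9$ for large $\rho$. At a point of $\mathcal M'$ over $v_0$, Lemma 10 applies with $T=\mathbb R^d\times\{0\}$ and $\psi(v)=f(v_0+v)-f(v_0)$.

Take $v_0$ uniform on the smaller disc and $z\sim\gamma$ independently. By (20), Fubini's theorem and Markov's inequality, with probability at least $0.9$ over $G$,

$$\mathbb P_{v_0,z}\big(\Theta(G,v_0+z)\ge1/40\big)\ge0.9.$$

Fix a realization of $G$ satisfying both this and (21). Under the uniform law on $\mathcal M'$, the distribution of $v_0$ is within $o(1)$ of uniform in total variation. Lemma 10 and (19) now give

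$$\nu_j\ge\frac{c}{\rho^2t^4j}\ge\frac{c\,\Gamma(j)}{\rho^2}$$

with probability at least $1-0.1-0.1-0.05-o(1)\ge1/2$. This proves (6). □
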